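# The Complexity of Clustering With Both Must-Link and Cannot-Link Choice-Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Davidson and Ravi introduced choice-sets as a tractable form of clustering constraint. A must-link (ML) choice-set requires a point to share its cluster with some member of the set. A cannot-link (CL) choice-set requires it to be separated from some member. They gave a polynomial time feasibility algorithm for each type alone. We determine how far these two results can be combined.

Suppose that the choice-sets on $n$ points are symmetric, that no pair is listed under both types, and that each nonempty ML choice-set has at least $a$ points, for a fixed $a\ge2$. We prove that the complexity of feasibility has a sharp threshold at $\theta_a(n)=c_a(n/2)^{1/a}$ clusters, where $c_a$ is the limiting constant of the Erdős–Hajnal hypergraph coloring problem. In particular, $\theta_2(n)=\sqrt n$. For each fixed $\gamma\in(0,1)$, the problem is **NP**-complete at every polynomial time computable upper bound on the number of clusters between $2$ and $(1-\gamma)\theta_a(n)$. It is in **P** when the upper bound is at least $(1+\gamma)\theta_a(n)$, whatever the lower bound. If ML choice-sets of size one are allowed, the problem is **NP**-complete even with no bound on the number of clusters.

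**Keywords:** Constrained clustering, Choice-sets, Hypergraph coloring, Complexity thresholds.

## 1 Introduction and Summary of Results

### 1.1 Motivation

Ordinary CL constraints encode graph coloring, so it is hard to decide whether they can be met. Choice-sets were proposed in [Davidson and Ravi 2007] as a way around this obstacle. That paper solves the ML case by maximum matching and the CL case by 2-coloring a spanning forest. It studies several combinations of constraint types, but not the combination of the two kinds of choice-set.

Call the members of a point's ML choice-set its *friends*, and those of its CL choice-set its *enemies*. As in the original definition, both relations are symmetric and either set may be empty. We assume that no two points are both friends and enemies.

**Definition 1.1** ***(Mixed Choice-Set Feasibility, MCS($a$))***

*Instance:* A set $S$ of $n$ points, integers $1\le K_\ell\le K_u\le n$, and edge-disjoint graphs $G$ (friends) and $H$ (enemies) on $S$. Each point has either no friends or at least $a$ friends.

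*Question:* Is there a *valid* partition of $S$ into $k$ nonempty clusters, for some $K_\ell\le k\le K_u$? A partition is valid if each point with friends has a friend in its own cluster and each point with enemies has an enemy in another cluster.

ML choice-sets alone can be satisfied with one cluster, and CL choice-sets alone with two. Together they can require many more. Take $r$ points, and for each pair of them add two mutual enemies whose only friends are that pair. No two of the original points can share a cluster, so these $n=r^2$ points need $\sqrt n$ clusters. We will see that for $a=2$ this example is asymptotically extremal, and that it marks where the problem stops being hard.

### 1.2 Summary of Results

Let $f_a(N)$ be the largest chromatic number of an $a$-uniform hypergraph with at most $N$ edges. Settling a conjecture of [Alon 1985], it was proved in [Cherkashin and Petrov 2020] that
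$$c_a=\lim_{N\to\infty}f_a(N)/N^{1/a}$$
exists and is positive and finite for each $a\ge2$. Complete graphs are extremal for $a=2$, so $c_2=\sqrt2$. Put $\theta_a(n)=c_a(n/2)^{1/a}$.

Let $\mu$ be the size of a maximum matching of $G$ plus the number of isolated vertices of $G$. Every cluster of a valid partition contains an edge or an isolated vertex of $G$, so feasibility requires $K_\ell\le\mu$. This is Davidson and Ravi's criterion for ML choice-sets alone.

**Theorem 1.1** *Fix an integer $a\ge2$ and $\gamma\in(0,1)$.*

*(a) MCS($a$) is in **P** when $K_u\ge(1+\gamma)\theta_a(n)$. For large $n$, such an instance is feasible if and only if $K_\ell\le\mu$.*

*(b) Let $K(n)$ be an integer function, computable in time polynomial in $n$, with $2\le K(n)\le(1-\gamma)\theta_a(n)$ for large $n$. Then MCS($a$) with $K_\ell=1$ and $K_u=K(n)$ is **NP**-complete.*

| Size of nonempty ML choice-sets | **NP**-complete | In **P** |
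|---|---|---|
| At least $1$ | $K_u=2$, and also $K_u=n$ | — |
| At least $2$ | $2\le K_u\le(1-\gamma)\sqrt n$ | $K_u\ge(1+\gamma)\sqrt n$ |
| At least a fixed $a\ge 2$ | $2\le K_u\le(1-\gamma)\theta_a(n)$ | $K_u\ge(1+\gamma)\theta_a(n)$ |

Table 1: Complexity of Feasibility for Mixed Choice-Sets

We also prove the following.

1. Requiring nonempty CL choice-sets to have a fixed minimum size moves the threshold by at most a constant factor.
2. For fixed $a\ge2$, the least number of clusters is **NP**-hard to approximate within $n^{1/a-\gamma}$. The algorithm behind part (a) achieves the ratio $O(n^{1/a})$.
3. For a constant $K_u=k\ge8$, the problem is in **P** when $a\ge1+\log_{k-6}n$. It is **NP**-complete when we only require $a\ge(1-\gamma)\log_k n$.

Sections 3 and 4 give the algorithms. Sections 5 and 6 give the lower bounds.

### 1.3 Relation to Earlier Work

We know of no earlier complexity result for the mixed problem. See [González-Almagro et al. 2023] for a survey of constrained clustering. Partitions with friends and enemies also occur in hedonic games, under different requirements [Schierreich and Schlotter 2026]. A jump from trivial to **NP**-complete at an extremal parameter is familiar from bounded-occurrence satisfiability [Kratochvíl et al. 1993].

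Our use of matchings and forests starts from the two algorithms of Davidson and Ravi. Splitting a hypergraph at random and coloring the parts separately is the key step of [Cherkashin and Petrov 2020]. Two further ingredients are needed for a sharp threshold. One is a reduction from choice-sets to coloring that loses nothing in the leading constant. The other is an efficient construction of hypergraphs that nearly attain $c_a$, which the existence proof for the limit does not supply. Our construction is a weighted relative of the Turán-type examples in [Alon 1985].

## 2 Definitions and Known Results

A vertex set of a hypergraph $Q$ is **independent** if it contains no edge. A coloring is **proper** if its classes are independent, and $\chi(Q)$ is the least number of colors in a proper coloring. A hypergraph without vertices has $\chi=0$.

The **fractional chromatic number** $\chi^*(Q)$ is the least total of nonnegative weights on independent sets that cover each vertex with weight at least 1. An optimal weighting can be taken to be rational and, by moving weight to subsets, to cover each vertex with weight exactly 1. By linear programming duality, there are nonnegative vertex weights of total $\chi^*(Q)$ under which each independent set weighs at most 1.

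A graph is **$d$-degenerate** if each of its nonempty subgraphs has a vertex of degree at most $d$. Its vertices can then be ordered efficiently so that each has at most $d$ earlier neighbors.

**Fact 2.1** (Local lemma [Erdős and Lovász 1975], in its standard form) *An $a$-uniform hypergraph of maximum degree $\Delta\ge1$ is $r$-colorable if $r^{a-1}\ge \mathrm{e}\,a\Delta$.*

**Fact 2.2** ([Pippenger and Spencer 1989, Kahn 1996]; see [Kang et al. 2021, Section 2.1]) *For all $s$ and $\eta>0$ there is $\delta>0$ such that the following holds for large $D$. Consider a hypergraph, with repeated edges allowed, whose edges have size at most $s$. If each vertex lies in at most $D$ edges and each pair in at most $\delta D$ edges, then the edges can be partitioned into at most $(1+\eta)D$ matchings.*

**Fact 2.3** [Zuckerman 2007] *For each $\gamma>0$, it is **NP**-hard to approximate the chromatic number of a $v$-vertex graph within $v^{1-\gamma}$.*

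We also use the **NP**-completeness of graph $k$-colorability for fixed $k\ge3$, and of SET SPLITTING (hypergraph 2-colorability) with edges of size at most 3 [Garey and Johnson 1979].

SET SPLITTING remains **NP**-complete when instead all edges have size at least a fixed $r$. To see this, replace each vertex by $2r-1$ copies, and each edge by all sets consisting of $r$ copies of each of its vertices. Proper 2-colorings transfer by copying in one direction and by majority in the other.

## 3 From Mixed Choice-Sets to Coloring

### 3.1 Overview

Throughout this section $a\ge2$, but $a$ need not be fixed. We form $\mu$ small groups of points, called atoms, and show that a suitable coloring of the atoms gives a valid partition. All constructions take polynomial time.

### 3.2 Stars and Atoms

Choose an inclusion-minimal set of edges of $H$ covering all points that have enemies. It is a disjoint union of stars, each with at least two points. Each star has one **center**, chosen arbitrarily if the star is a single edge, and its other points are **leaves**. Write $z(x)$ for the center of a leaf $x$. All CL choice-sets are satisfied once every leaf is separated from its center.

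Next choose a maximum matching $M$ of $G$ with the following property.

> (P) No unmatched leaf is a friend of the partner of a matched center.

If an unmatched leaf $x$ is a friend of the partner $h$ of a center $z$, replace $hz$ by $hx$. This lowers the number of matched centers, so (P) holds after at most $n$ exchanges.

If an unmatched point is a friend of both ends of some edge of $M$, add it to one such edge. No edge receives two points, since that would give an augmenting path. The resulting edges and triangles, together with the isolated vertices of $G$, are the **atoms**. There are $\mu$ atoms. Each is a clique of $G$, so none contains a pair of enemies.

Write $[v]$ for the atom containing $v$. A point in no atom is **loose**.

The friends of a loose point $v$ are matched and lie in distinct edges of $M$. Each of these edges is itself an atom. Indeed, if $v$ were a friend of $x$ and the edge $xy$ had received a point $u$, then $v,x,y,u$ would be an augmenting path. Let $A(v)$ be a set of exactly $a$ atoms that contain friends of $v$. For a point $v$ that is not loose, let $A(v)=\{[v]\}$.

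**Lemma 3.1** *Let $x$ be a leaf with center $z$.*

*(a) If $x$ is loose and $z$ is not, then $A(x)\cap A(z)=\emptyset$.*

*(b) If $x$ is not loose and $[x]\in A(z)$, then $z$ is loose, and $[x]$ is an edge $xh$ of $M$ in which $h$ is a friend of $z$. Moreover, all friends of $x$ are matched.*

**Proof:** *Part (a):* Otherwise $[z]$ is an edge of $M$ containing a friend of $x$. That friend is not the enemy $z$, and by (P) it is not the partner of $z$.

*Part (b):* Enemies do not share an atom, so $z$ is loose. Hence $[x]$ is an edge $xh$ of $M$ containing a friend of $z$, which must be $h$. An unmatched friend $v$ of $x$ would differ from $z$, and $z,h,x,v$ would be an augmenting path. ∎

For each leaf $x$ as in part (b), fix a friend $g(x)\ne h$. It exists because $a\ge2$. It is matched, so it lies in an atom other than $[x]$.

A **selection** $\sigma$ chooses an atom $\sigma(z)\in A(z)$ for each center $z$. A leaf $x$ is **displaced** if it lies in $\sigma(z(x))$. A selection determines two objects.

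- The graph $J_\sigma$ on the atoms has an edge for each leaf $x$ that is not loose. This edge joins $[x]$ to $[g(x)]$ if $x$ is displaced, and to $\sigma(z(x))$ otherwise.
- Each loose leaf $x$ has the set of atoms $A^+(x)=A(x)\cup\{\sigma(z(x))\}$.

**Lemma 3.2** *Suppose we are given a selection $\sigma$ and a proper coloring $\psi$ of $J_\sigma$, using $j$ colors, under which no set $A^+(x)$ is monochromatic. Then for each $k$ with $j\le k\le\mu$, we can find a valid partition into exactly $k$ clusters.*

**Proof:** Splitting color classes preserves the hypotheses, so assume that $\psi$ uses exactly $k$ colors. Color the points as follows.

1. A displaced leaf $x$ gets $\psi([g(x)])$. Every other point $v$ in an atom gets $\psi([v])$.
2. A loose center $z$ gets $\psi(\sigma(z))$.
3. A loose leaf $x$ gets a color that occurs on $A(x)$ and differs from $\psi(\sigma(z(x)))$. One exists because $A^+(x)$ is not monochromatic.
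4. Every other loose point $v$ gets any color that occurs on $A(v)$.

Every center $z$ has color $\psi(\sigma(z))$. Its loose leaves have other colors by rule 3, and its remaining leaves have other colors because $\psi$ is proper on $J_\sigma$. So the CL choice-sets are satisfied.

We claim that no two displaced leaves $x,x'$ are friends. Suppose they are, and let their centers be $z,z'$ and their partners $h,h'$. If $x'=h$, then $x'$ has the unmatched friend $z$, contrary to Lemma 3.1(b). Otherwise $[x]\ne[x']$, so $z\ne z'$, and $z,h,x,x',h',z'$ is an augmenting path. This proves the claim.

Now consider the ML choice-sets. A loose point has no displaced friend, by Lemma 3.1(b), so it has a friend of its own color. An atom without a displaced leaf is a monochromatic clique or a point without friends. Any other atom is an edge $xh$ with $x$ displaced. By the claim, neither $g(x)$ nor $h$ is displaced. Hence $x$ has the color of its friend $g(x)$, and $h$ has the color of its friend $z(x)$.

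Every atom retains a point of its own color, so all $k$ colors occur. ∎

In particular, coloring all atoms differently shows that a valid partition always exists when $a\ge2$. This needs the disjointness of $G$ and $H$. Without it, take $a+1$ mutual friends, one of whom is the sole enemy of each of the others; no partition is valid.

### 3.3 A Greedy Coloring Lemma

A **pattern** is a collection $P$ of pairwise disjoint nonempty vertex sets. Its **rank** is $r(P)=\sum_{B\in P}(|B|-1)$. A coloring **realizes** $P$ if each set of $P$ is monochromatic. The next lemma uses the method of conditional expectations [Erdős and Selfridge 1973].

**Lemma 3.3** *Given a $d$-degenerate graph, a list of patterns and an integer $q\ge1$, we can efficiently find a proper coloring with at most $q+d$ colors that realizes at most $\sum_P q^{-r(P)}$ of the listed patterns.*

**Proof:** Color the vertices in an order in which each has at most $d$ earlier neighbors. Give a pattern the value 0 if one of its sets already contains two colors. Otherwise give it the value $q^{-u}$, where
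$$u=\sum_{B\in P}\bigl(|B|-\max\{1,\text{ number of colored vertices of }B\}\bigr).$$
The total value starts at $\sum_Pq^{-r(P)}$ and ends at the number of realized patterns.

At least $q$ colors are available for the next vertex. If this vertex is outside a pattern, or is the first to be colored in its set, the value of that pattern does not change. Otherwise the value is multiplied by $q$ for at most one color and becomes 0 for all others. So some available color does not increase the total, and we choose it. ∎

**Theorem 3.1** *Suppose that $a\ge2$, $K_u\ge7$ and $(K_u-6)^{a-1}\ge n$. Then an instance of MCS($a$) is feasible if and only if $K_\ell\le\mu$. A solution can be found in polynomial time, even if $a$ is not fixed.*

**Proof:** Take any selection $\sigma$. An atom contains at most three leaves, so any $w$ atoms span at most $3w$ edges of $J_\sigma$. Hence $J_\sigma$ is 6-degenerate.

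Apply Lemma 3.3 with $q=K_u-6$ and the patterns $\{A^+(x)\}$. There are fewer than $n$ patterns, each of rank at least $a-1$, so none is realized. The coloring uses $j\le\min\{K_u,\mu\}$ colors. If $K_\ell\le\mu$, apply Lemma 3.2 with $k=\max\{j,K_\ell\}$. ∎

## 4 Feasibility Above the Threshold

### 4.1 The Algorithm

Fix $a\ge2$ and $\gamma\in(0,1)$, and let $\eta=\gamma c_a/3$. Choose a constant $C$ such that
$$f_a(e)\le(c_a+\eta)e^{1/a}+C\quad\text{for all integers }e\ge0.$$
Then choose a constant $m$ with $(C+1)m^{-1/a}\le\eta$. Put
$$q=\left\lceil\left(\frac{n}{2m}\right)^{1/a}\right\rceil,\qquad T=q^{a-3/2}.$$
Thus $n\le2mq^a$. Asymptotic notation refers to $n\to\infty$ with these constants fixed.

Let $t_z$ be the number of loose leaves of a center $z$. A loose center is **heavy** if $t_z>T$, and **light** otherwise. The algorithm is shown in Figure 1. It postpones the selection for light centers until a first coloring is known. As a result, each light star costs about as much as a single hyperedge.

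---

1. Build a graph $J$ on the atoms. Include every edge that belongs to $J_\sigma$ for some selection $\sigma$. Add a clique on $A(z)$ for each heavy center $z$.
2. If a center $z$ is not loose, set $\sigma(z)=[z]$. If $z$ is heavy, choose $\sigma(z)$ so that at most $t_z/a$ of its loose leaves $x$ have $A(x)\cap A(z)=\{\sigma(z)\}$.
3. For each center $z$, list the following patterns, where $x,x'$ range over its loose leaves.
   - (i) If $z$ is heavy or not loose: $\{A^+(x)\}$ whenever $|A(x)\cap A(z)|\le1$.
   - (ii) If $z$ is light: $\{A(z)\}$ once, and $\{A(z)\cup A(x)\}$ whenever $A(x)\ne A(z)$.
   - (iii) If $z$ is light: $\{A(x),A(x')\}$ whenever $A(x)\cap A(x')=\emptyset$.
4. Apply Lemma 3.3 to $J$, these patterns and $q$. Call the coloring $\pi$.
5. For each light center $z$, choose $\sigma(z)$ to minimize the number of its loose leaves $x$ for which $A^+(x)$ is monochromatic under $\pi$.
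6. Let $R$ be the hypergraph on the atoms whose edges are the distinct sets $A(x)$ for which $A^+(x)$ is monochromatic under $\pi$. Properly color $R$ inside each class of $\pi$, using disjoint sets of colors. Output $\sigma$ and the resulting coloring $\psi$.

Figure 1: Coloring the Atoms Above the Threshold

---

The choice in Step 2 exists because a leaf is counted for at most one of the $a$ atoms of $A(z)$. The output satisfies the hypotheses of Lemma 3.2: the coloring $\psi$ refines $\pi$, which is proper on $J\supseteq J_\sigma$, and every $A^+(x)$ that is monochromatic under $\pi$ contains an edge of $R$. It remains to count colors and to implement Step 6.

### 4.2 Counting the Colors

**Lemma 4.1** *The coloring $\pi$ uses at most $(1+o(1))q$ colors and realizes at most $(1+o(1))mq$ patterns.*

**Proof:** A leaf $x$ that is not loose contributes at most $a$ edges to $J$, one for each value of $\sigma(z(x))$. All of them are incident with $[x]$. The heavy centers contribute at most $a^2n/T=O(q^{3/2})$ edges. So any $w$ atoms span at most
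$$3aw+\min\{w^2,O(q^{3/2})\}=w\cdot O(q^{3/4})$$
edges. Hence $J$ is $O(q^{3/4})$-degenerate, which gives the first assertion.

Now count the patterns of rank $a-1$ in each star. A center that is not loose gives none, by Lemma 3.1(a). A heavy center gives at most $t_z/a$, and a light center gives one. In each case this is at most half the number of points in the star. So there are at most $n/2$ such patterns.

There are at most $n$ other patterns of types (i) and (ii), each of rank at least $a$. There are at most $nT$ patterns of type (iii), each of rank $2a-2$. The bound of Lemma 3.3 is therefore at most
$$q^{1-a}\left(\frac n2+\frac nq+\frac n{\sqrt q}\right)\le(1+o(1))mq.\qquad∎$$

**Lemma 4.2** *The number of edges of $R$ is at most the number of realized patterns.*

**Proof:** We compare the two counts for each center $z$.

*Case 1: $z$ is heavy or not loose.* If $|A(x)\cap A(z)|\ge2$, then $A^+(x)$ contains an edge of $J$ and is not monochromatic. Any other leaf that contributes an edge to $R$ realizes its pattern of type (i).

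*Case 2: $z$ is light and $A(z)$ is monochromatic.* A contributed edge $A(x)$ either equals $A(z)$ or makes $A(z)\cup A(x)$ monochromatic. So distinct contributed edges correspond to distinct realized entries of type (ii).

*Case 3: $z$ is light and two colors occur on $A(z)$.* For each of these two colors, count the loose leaves $x$ of $z$ for which all of $A(x)$ has that color. Let the counts be $y\le y'$. By Step 5, the star contributes at most $y$ edges. It realizes at least $yy'\ge y$ patterns of type (iii). ∎

**Lemma 4.3** *For large $n$, Step 6 can be performed in polynomial time with at most $(1+\gamma)\theta_a(n)$ colors.*

**Proof:** An $a$-uniform hypergraph with $e\ge1$ edges can be colored efficiently with $2r$ colors, where $r=\lceil e^{1/a}\rceil$. Indeed, Lemma 3.3 with $d=0$ gives an $r$-coloring with at most $er^{1-a}\le r$ monochromatic edges. Give one vertex of each such edge a new private color.

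Fix $e_0$ such that $2\lceil e^{1/a}\rceil\le e/m$ for all $e>e_0$. Let $\pi$ have $p$ classes, containing $e_1,\dots,e_p$ edges of $R$. If $e_i>e_0$, color class $i$ as above. Otherwise it has at most $ae_0$ non-isolated vertices, and we color it optimally by exhaustive search.

Put $e=\sum_i e_i$. By concavity, the number of colors is at most
$$\sum_{i=1}^p\Bigl((c_a+\eta)e_i^{1/a}+C+\frac{e_i}m\Bigr)\le(c_a+\eta)p^{1-1/a}e^{1/a}+Cp+\frac em.$$
Lemmas 4.1 and 4.2 give $p\le(1+o(1))q$ and $e\le(1+o(1))mq$. So the right side is at most
$$(1+o(1))\,q\bigl((c_a+\eta)m^{1/a}+C+1\bigr)\le(1+o(1))(c_a+2\eta)(n/2)^{1/a}.$$
Since $2\eta<\gamma c_a$, the lemma follows. ∎

**Proof of Theorem 1.1(a):** Instances of bounded size are solved by exhaustive search. For large $n$, Figure 1 uses $j\le\min\{K_u,\mu\}$ colors. If $K_\ell\le\mu$, apply Lemma 3.2 with $k=\max\{j,K_\ell\}$. Otherwise the instance is infeasible. ∎

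## 5 Feasibility Below the Threshold

### 5.1 Overview

We encode hypergraph coloring by choice-sets at a cost of two points per edge. We then combine a small SET SPLITTING instance with a hypergraph that uses up all but two of the permitted colors. To reach the threshold, this hypergraph must be nearly extremal and must have an exactly prescribed chromatic number.

### 5.2 Encoding a Hypergraph

**Lemma 5.1** *Let $a\ge2$ and $b\ge1$, and let $Q=(V,E)$ be a hypergraph whose edges have size at least $a$. We can efficiently construct edge-disjoint graphs $G,H$ on $(a+1)|V|+(b+1)|E|$ points such that:*

*(a) nonempty ML choice-sets have size at least $a$, and nonempty CL choice-sets have size $b$;*

*(b) a valid partition with at most $k$ clusters exists if and only if $\chi(Q)\le k$.*

**Proof:** Make each vertex of $Q$ a point, and place it in a clique of $G$ with $a$ new points. For each edge $e$, add $b+1$ mutual enemies, each with friend set $e$. Then (a) holds.

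If an edge $e$ lies inside one cluster, its $b+1$ points must all join that cluster, and their CL choice-sets fail. So a valid partition properly colors $Q$. Conversely, take a proper coloring of $Q$. Give each clique the color of its vertex, and use two colors occurring on $e$ for the $b+1$ points of $e$. The result is valid. ∎

### 5.3 Constructing Nearly Extremal Hypergraphs

We first show that the constant $c_a$ is already approached by the fractional chromatic number.

**Lemma 5.2** *Let $a\ge2$ and $0<c<c_a$. There is an $a$-uniform hypergraph $U$, with $s\ge a$ vertices and $e(U)$ edges, such that*
$$\chi^*(U)-a\ \ge\ c\,\bigl(e(U)+s^{a-1}\bigr)^{1/a}.$$

**Proof:** Let $\eta=(c_a-c)/4$. Choose $\beta>0$ with $(\mathrm{e}\,a\beta)^{1/(a-1)}<\eta$, and an integer $L\ge a/\beta$. Then choose $s\ge a$ so large that
$$(c+\eta)\frac sL-a\ \ge\ c\left(\Bigl(\frac sL\Bigr)^a+s^{a-1}\right)^{1/a}.\tag{1}$$

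For a large integer $x$, take an $a$-uniform hypergraph with at most $x^a$ edges and chromatic number at least $(c_a-\eta)x$. By Fact 2.1, its vertices of degree at most $\beta x^{a-1}$ can be properly colored with at most $\eta x$ colors. Delete them. At most $Lx$ vertices remain. After adding isolated vertices, we have a hypergraph $Q$ with exactly $v=Lx$ vertices, at most $(v/L)^a$ edges, and
$$\chi(Q)\ge(c+2\eta)v/L.\tag{2}$$

Let $U$ be the subhypergraph induced by a uniformly random set of $s$ vertices. Then $\mathbb E\,e(U)\le(s/L)^a$.

For each of these $s$-sets, fix a rational optimal fractional coloring that covers each of its vertices with weight exactly 1. Add all these weightings and divide by $\binom{v-1}{s-1}$. We obtain weights on independent sets of $Q$ of size at most $s$. Each vertex is covered with weight 1, and each pair with weight at most $(s-1)/(v-1)$. The total weight is
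$$W=\frac vs\,\mathbb E\,\chi^*(U).$$

Multiply the weights by a large common denominator $D$ and regard them as edge multiplicities. This gives a $D$-regular hypergraph with $DW$ edges. For large $x$, Fact 2.2 partitions these edges into $D'$ matchings, where $D\le D'\le(1+\eta/L)D$.

A random one of these matchings has at most $W$ edges in expectation. It misses each vertex with probability $1-D/D'\le\eta/L$. Its edges, together with the missed vertices as singletons, partition $Q$ into independent sets. Hence $\chi(Q)\le W+\eta v/L$.

With (2), this gives $\mathbb E\,\chi^*(U)\ge(c+\eta)s/L$. By (1) and concavity,
$$\mathbb E\Bigl[\chi^*(U)-a-c\bigl(e(U)+s^{a-1}\bigr)^{1/a}\Bigr]\ge0,$$
so some choice of $U$ works. ∎

**Lemma 5.3** *Fix $a\ge2$ and $0<c<c_a$. Given an integer $k\ge0$, we can construct in time polynomial in $k$ an $a$-uniform hypergraph $B$ with $\chi(B)=k$. It has $O(k+1)$ vertices and at most $(k/c+O(1))^a$ edges.*

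**Proof:** Fix $U$ from Lemma 5.2 and let $\rho=\chi^*(U)-a>0$. Both are constants of the algorithm.

Form $B_t$ by replacing each vertex of $U$ with a block of $t$ copies. An $a$-set is an edge of $B_t$ if it contains two vertices of one block, or if its blocks form an edge of $U$. The number of edges is at most
$$\bigl(e(U)+s^{a-1}\bigr)t^a\le(\rho t/c)^a.$$

Take dual vertex weights on $U$ of total $\chi^*(U)$. Every set of at most $a-1$ vertices is independent. So each weight is at most 1, and fewer than $a-1$ weights exceed $1/(a-1)$. Replace those weights by 0, leaving a total of at least $\rho$. Give each vertex of $B_t$ the weight of its original.

An independent set of $B_t$ with fewer than $a$ vertices now weighs at most 1. A larger one meets each block at most once and projects to an independent set of $U$, so it too weighs at most 1. Thus $\chi(B_t)\ge\rho t$.

An induced subhypergraph of $B_t$ is determined up to isomorphism by its vector of block sizes in $\{0,\dots,t\}^s$. Since $s$ is constant, we can compute all their chromatic numbers in polynomial time by dynamic programming, removing one independent set at each step.

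Take $t=\lceil k/\rho\rceil$ and delete vertices one at a time. Each deletion lowers $\chi$ by at most 1, so we reach a hypergraph with chromatic number exactly $k$. The size bounds follow from $\rho t\le k+\rho$. ∎

### 5.4 The Reduction

The case $b=1$ of the next theorem is Theorem 1.1(b).

**Theorem 5.1** *Fix $a\ge2$, $b\ge1$ and $\gamma\in(0,1)$. Let $K(n)$ be an integer function, computable in time polynomial in $n$, such that for large $n$*
$$2\le K(n)\le(1-\gamma)\,c_a\left(\frac n{b+1}\right)^{1/a}.$$
*Then MCS($a$) with $K_\ell=1$ and $K_u=K(n)$ is **NP**-complete, even when each nonempty CL choice-set has size $b$.*

**Proof:** A partition can be checked in polynomial time, so the problem is in **NP**. Let $X$ be a SET SPLITTING instance whose edges have size at least $a$. Let $w$ be its total number of vertices and edges. We may assume that $w$ is large. Put $n=w^{2a}$ and $k=K(n)$.

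Use Lemma 5.3 with $c=(1-\gamma/2)c_a$ to construct $B$ with $\chi(B)=k-2$. Let $X'$ consist of $3a^2$ disjoint copies of $X$. Form $Q$ from the disjoint union of $B$ and $X'$ by adding every $a$-set that meets both. We claim that $\chi(Q)\le k$ if and only if $X$ is 2-colorable.

*Part 1:* Suppose that $X$ is 2-colorable. Use $k-2$ colors on $B$ and two further colors on $X'$. This properly colors $Q$.

*Part 2:* Suppose that $Q$ has a proper $k$-coloring. Let $j$ nonempty classes lie inside $X'$, and let $u$ classes be *mixed*, meaning that they meet both $B$ and $X'$.

A mixed class has at most $a-1$ vertices, of which at most $a-2$ lie in $B$. So the vertices of $B$ in mixed classes can be regrouped into $u-\lfloor u/(a-1)\rfloor$ sets of size at most $a-1$. These sets are independent. Therefore
$$k-2=\chi(B)\le(k-j-u)+u-\lfloor u/(a-1)\rfloor.$$
It follows that $j\le2$ and $u<3(a-1)$. The mixed classes thus contain fewer than $3a^2$ vertices, so they miss some copy of $X$. That copy is properly colored with at most two colors, which proves the claim.

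It remains to count points. The hypergraph $Q$ has $O(n^{1/a})$ vertices. The number of edges of $B$ is at most $(\lambda+o(1))n/(b+1)$, where
$$\lambda=\left(\frac{1-\gamma}{1-\gamma/2}\right)^a<1.$$
The other edges number $O(n^{1/(2a)}\,n^{(a-1)/a})=o(n)$. So Lemma 5.1 produces at most $(\lambda+o(1))n\le n$ points. Add unconstrained points until there are exactly $n$. The resulting instance is feasible if and only if $X$ is 2-colorable. ∎

## 6 Further Lower Bounds

### 6.1 ML Choice-Sets of Size One

**Theorem 6.1** *For each fixed $b\ge1$, MCS($1$) with $K_\ell=1$ is **NP**-complete both for $K_u=2$ and for $K_u=n$, even when each nonempty CL choice-set has size at least $b$.*

**Proof:** Take a SET SPLITTING instance with edges of size at least $b$ and no isolated vertex. Create two points $p_0,p_1$, and make each vertex a point with friend set $\{p_0,p_1\}$. For each edge $e$ and each $i\in\{0,1\}$, add $b$ points whose only friend is $p_i$ and whose enemy set is $e$.

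In a valid partition, every point lies in the cluster of $p_0$ or of $p_1$. The points added for $e$ prevent $e$ from lying inside either cluster. So the partition splits every edge.

Conversely, take a proper 2-coloring. Give color $i$ to $p_i$ and to the points whose only friend is $p_i$. Each vertex has enemies of both colors and each edge contains both colors, so the partition is valid. ∎

### 6.2 Approximating the Number of Clusters

**Theorem 6.2** *Fix $a\ge2$ and $0<\gamma<1/a$. For choice-sets as in MCS($a$), it is **NP**-hard to approximate the least number of clusters in a valid partition within $n^{1/a-\gamma}$.*

**Proof:** We use a standard passage from graphs to hypergraphs; see [Krivelevich and Sudakov 2003]. Given a graph $\Gamma$ on $v$ vertices, let $Q$ consist of all $a$-sets that contain an edge of $\Gamma$. An independent set of $Q$ is independent in $\Gamma$ or has fewer than $a$ vertices. So $\chi(Q)\le\chi(\Gamma)\le(a-1)\chi(Q)$.

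Lemma 5.1 gives an instance with $n=O(v^a)$ points and optimum $\chi(Q)$. The stated ratio would approximate $\chi(\Gamma)$ within $O(v^{1-a\gamma})$, which is **NP**-hard by Fact 2.3. ∎

### 6.3 A Constant Number of Clusters

For a constant $K_u=k\ge8$, Theorem 3.1 applies as soon as $a\ge1+\log_{k-6}n$. We show that logarithmic size is necessary. The use of cyclic shifts is adapted from [Gebauer 2013].

**Theorem 6.3** *Fix $k\ge3$ and $\gamma\in(0,1)$. Mixed choice-set feasibility with $K_\ell=1$ and $K_u=k$ is **NP**-complete, even when each nonempty ML choice-set has size at least $(1-\gamma)\log_kn$.*

**Proof:** We reduce from $k$-colorability of a graph $\Gamma$ with $w$ vertices and edges in total. Fix $s$ with $2s/(2s+3)\ge1-\gamma$. Put $r=\lceil\log_kw\rceil$, $L=k^{2s}r$ and $a=2sr$.

We build an $a$-uniform hypergraph $Q$. Each vertex of $\Gamma$ receives $ks$ rows, each a copy of $\mathbb Z_L$. For an edge $uv$ of $\Gamma$, choose $s$ rows of $u$ and $s$ rows of $v$, shifts $d_1,\dots,d_{2s}\in\mathbb Z_L$, and an $r$-subset $Y\subseteq\mathbb Z_L$. Every such choice gives an edge of $Q$, consisting of the elements $Y+d_i$ in the $i$-th chosen row, for all $i$.

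A proper coloring of $\Gamma$, copied to the rows, properly colors $Q$.

Conversely, take a proper $k$-coloring of $Q$. Label each row by a most frequent color. Give each vertex of $\Gamma$ a color that labels at least $s$ of its rows. Suppose that adjacent vertices receive the same color, and choose $s$ such rows from each. Under independent random shifts, the expected number of $y\in\mathbb Z_L$ for which all $2s$ elements $y+d_i$ have this color is at least $Lk^{-2s}=r$. This yields a monochromatic edge of $Q$, a contradiction. So $\Gamma$ is $k$-colorable.

The hypergraph $Q$ has at most $wksL$ vertices, and at most
$$w\,2^{2ks}L^{2s}\binom Lr\le k^r\,r^{O(1)}(\mathrm{e}\,k^{2s})^r$$
edges. For large $w$, Lemma 5.1 with $b=1$ therefore gives $n\le k^{(2s+3)r}$ points. This is polynomial in $w$, and $a\ge(1-\gamma)\log_kn$. ∎

## 7 Summary and Open Questions

We studied symmetric ML and CL choice-sets in which no pair is listed under both types. When nonempty ML choice-sets have size at least a fixed $a\ge2$, the boundary of tractability lies at $c_a(n/2)^{1/a}$ clusters, up to a factor $1\pm\gamma$ for every fixed $\gamma$. Above it, the CL choice-sets have no effect on the feasibility of large instances. Below it, the problem is **NP**-complete all the way down to two clusters.

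Our proofs identify the threshold constant without evaluating it for $a\ge3$. Two other constants remain undetermined.

- If nonempty CL choice-sets must have size at least a fixed $b\ge2$, we locate the threshold only between $c_a(n/(b+1))^{1/a}$ and $c_a(n/2)^{1/a}$.
- For a constant $K_u=k\ge8$, we locate the ML choice-set size needed for tractability only between $(1-\gamma)\log_kn$ and $1+\log_{k-6}n$.
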